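# Resource transport can select the avalanche exponent instead of the critical point in disordered excitable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-law avalanches in networks of excitable units are often attributed to feedback that holds the network at a critical point. We study the feedback proposed by Virkar, Restrepo, Shew and Ott, in which synapses consume a resource that diffuses over a second network. We prove that with quenched disorder it can produce power laws while keeping the network far from criticality. We consider large networks of bounded degree with independent log-normal weights, self-connections included. Firing probabilities are capped at $1-\varepsilon$, the external input $\mu$ is weak, and transport is fast compared with supply and consumption. Suppose the supply pays for an activity $\theta\mu^a$, with $0<a\le1$ and $\theta$ large, and the consumption per spike is at most a small multiple of $\mu^{1-a}$. For small $\varepsilon$ the steady state is then subcritical. Yet the tail of the avalanche size lies, at all sizes, between two power laws whose exponents approach $-a$ as $\varepsilon\to0$. For $a=1$ and any $\varepsilon$, on lattices and regular tree-like networks, the resource settles near the level at which the mean avalanche size diverges, if there is one. In the tree-like case with sparse reciprocal connections, either this level is critical or the avalanche size there has tail index exactly 1, as in Zipf's law.

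## I. Introduction

Neural tissue produces bursts of activity with power-law distributed sizes [1]. These are commonly read as a sign that the network operates at a critical point, where several aspects of information processing are optimal [2]. What could hold a network there? The standard answer is feedback: a slow supply raises excitability, activity lowers it, and the two balance at the phase transition [3, 4]. Self-organized criticality has been established rigorously in a few models [5–7], although it has been argued that systems without a conservation law only hover around the transition [4, 8].

Virkar, Restrepo, Shew and Ott [9], building on Ref. [10], studied a concrete form of this feedback. Synapses consume a metabolic resource, which a network of glial cells supplies and transports. They observed critical dynamics and avalanche exponents near $-3/2$ over wide ranges of parameters, and proposed that transport protects this state against heterogeneity. Their analysis assumed a homogeneous network and left heterogeneous and spatial structure open.

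Heterogeneity also offers a competing explanation of power laws. Rare, strongly connected regions can stay active for long times in a subcritical network. This produces a Griffiths phase, whose exponents vary with the coupling strength [11–13]. Extinction in such random environments has been studied rigorously in Refs. [14, 15]. Simulations indicate that homeostasis can either remove Griffiths effects [16] or leave them in place [17]. We know of no earlier theorem that determines where feedback takes a network with a Griffiths phase.

Here we answer this question for the stochastic resource transport model, with no mean-field closure. We assume bounded degrees, log-normal weights (including self-connections), weak input and fast transport. If strongly driven neurons fail to fire with a small positive probability, regulation stops inside the Griffiths phase, and the metabolic budget fixes the avalanche exponent.

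The mechanism is as follows. A region with lifetime $\ell$, excited at rate $\mu$, is active for a fraction of about $\min(1,\mu\ell)$ of the time. If lifetimes have tail $\ell^{-\alpha}$ with $\alpha<1$, the activity is therefore about $\mu^\alpha$. The resource must adjust until this equals the activity $\rho$ that the supply pays for, which suggests

$$\alpha\approx\frac{\ln\rho}{\ln\mu}.\tag{1}$$

Neither the dimension nor the strength of the disorder appears in Eq. (1). In a homeostatic branching model the same balance instead fixes the branching ratio, which approaches its critical value as $\mu/\rho\to0$ [18].

Theorem 1 proves Eq. (1) to any prescribed accuracy, for sufficiently reliable neurons and sufficiently small consumption. Theorems 2 and 3 concern a supply proportional to the input and allow any positive failure probability. They identify the selected state on lattices and regular tree-like networks. For tree-like networks with sparse reciprocal connections, they give its exact tail index whenever it is subcritical.

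## II. Model

*Network structure*: The $N$ neurons are the vertices of a connected graph, the *substrate*, with degrees at most $\Delta\ge2$. We set $K=\Delta+1$ and write $|x-y|$ for graph distance. Tori of any dimension and random regular graphs are examples. For each ordered pair $(n,m)$ of equal or adjacent vertices, a synapse from $m$ to $n$ is present with probability $p\in(0,1]$. A present synapse has intrinsic weight $w_{nm}=e^{\varsigma g_{nm}}$, where $\varsigma>0$ and $g_{nm}$ is standard normal. Weights of roughly this form are found in cortex [19]. An absent synapse has $w_{nm}=0$. All these choices are independent.

*Neural network dynamics*: Neuron $n$ is active ($s_n^t=1$) or quiescent ($s_n^t=0$). A synapse $\eta$ from $m=m(\eta)$ to $n$ holds resource $R^t_\eta\ge0$ and has weight $W^t_{nm}=w_{nm}R^t_\eta$. With independent uniform noise variables $X_n^t\in[0,1)$,

$$s_n^{t+1}=1\iff X_n^{t+1}<\sigma\Big(\sum_mW^t_{nm}s^t_m+\mu\Big),\qquad\sigma(x)=\min(x,1-\varepsilon).\tag{2}$$

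Here $0<\varepsilon<1$ and $0<\mu\le1-\varepsilon$. Ref. [9] has $\varepsilon=0$ and bounded weights. With unbounded weights, the cap prevents neurons from firing forever.

*Resource-transport dynamics*: There are $N$ glial cells, with symmetric adjacency matrix $U$, and synapse $\eta$ is served by cell $i(\eta)$. As in Ref. [9],

$$R_i^{t+1}=R_i^t+C_1^i+D_G\sum_jU_{ij}(R_j^t-R_i^t)+D_S\sum_{\eta:\,i(\eta)=i}(R_\eta^t-R_i^t),\tag{3}$$

$$R_\eta^{t+1}=\max\big\{0,\;R_\eta^t+D_S(R_{i(\eta)}^t-R_\eta^t)-C_2s^t_{m(\eta)}\big\}.\tag{4}$$

The supplies $C_1^i\ge0$ may differ from cell to cell. If there are $M$ synapses, the diffusion step is a symmetric matrix $\mathsf D$ on $N+M$ compartments. We assume that its entries are nonnegative. Let $t_{\rm mix}$ be the least $t\ge1$ for which any two rows of $\mathsf D^t$ are within total variation distance $1/2$, and define

$$\rho=\frac{\sum_iC_1^i}{NC_2},\qquad\gamma=t_{\rm mix}\big(C_2+\max_iC_1^i\big),\qquad A^t=\frac1N\sum_\eta s^t_{m(\eta)}.\tag{5}$$

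Thus $\rho$ is the synaptic activity $A^t$ that the supply pays for, and small $\gamma$ means fast transport.

The glial network, the rates and the initial state may depend on $N$ and on the synapses, but not on the noise. We keep $\rho$ fixed. Our other hypotheses on these quantities need only hold with probability tending to 1.

For example, let the glial network be Erdős–Rényi with fixed edge probability $q$, and let each cell serve the incoming synapses of one neuron, as in Ref. [9]. Take $D_G=D/N$, with fixed positive $D\le1/4$ and $D_S\le1/(4K)$. With high probability any two cells have at least $q^2N/2$ common neighbors, so any two rows of $\mathsf D^2$ overlap by a fixed amount. Then $t_{\rm mix}$ is bounded, and $C_2$ need not decrease with $N$.

*Avalanches*: Choose a neuron $x$ uniformly and condition on $X_x^t<\mu$, so that the input excites it at time $t$. Its avalanche is defined by $\xi_x^0=\{x\}$ and

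$$\xi_x^{j+1}=\Big\{n:\;X_n^{t+j+1}<\sigma\Big(\sum_{m\in\xi_x^j}W^{t+j}_{nm}\Big)\Big\}.\tag{6}$$

These are the spikes of the running network that this one excitation suffices to cause. The size is $L=\sum_j|\xi_x^j|$, and the duration is the number of nonempty sets $\xi_x^j$. This causal definition differs from the threshold definition of Ref. [9], and different avalanches may overlap.

We write $F(\ell)=\mathbb P(L\ge\ell)$. The symbols $\mathbb P,\mathbb E$ include the average over weights, while $P_w$ refers to fixed weights. The *steady state* is the limit $t\to\infty$ followed by $N\to\infty$, with $\mu$ and $\rho$ fixed. Upper bounds refer to the upper limit and lower bounds to the lower limit.

## III. Main Results

The *frozen network at level $R$* is the network in which every $R^t_\eta$ is held equal to $R$. We denote its avalanche size tail by $F_R$.

**Theorem 1.** *Fix $\Delta$, $p$, $\varsigma$, numbers $0<\delta<a\le1$, and $\Omega\ge1$. For every sufficiently small $\varepsilon$ there are positive constants $R_-<R_+$ and $\gamma_0$ such that the following holds on any sequence of substrates. Let $\theta\ge8K$, let $\mu$ be sufficiently small given $\theta$, and suppose that*

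$$\rho=\theta\mu^a,\qquad\gamma\le\gamma_0,\qquad C_2\le\gamma_0\,\mu^{1-a}.\tag{7}$$

*(i) In the steady state, all resource levels lie in $[R_-,R_+]$ with probability tending to 1.*

*(ii) In the steady state, for every integer $\ell\ge1$,*

$$(\varepsilon/\ell)^{a+\delta}\le F(\ell)\le2\,\ell^{-(a-\delta)}.\tag{8}$$

*The same bounds hold for the tail of the duration.*

*(iii) In the frozen network at any level $R\le\Omega R_+$, an avalanche reaches distance $k$ with probability at most $2^{1-k}$.*

By (iii), the network would remain subcritical if every weight were multiplied by $\Omega$. A tail $\ell^{-a}$ corresponds to a size distribution with exponent $-(1+a)$, so $a=1/2$ imitates the critical exponent $-3/2$.

For $a=1$ the last condition in Eq. (7) follows from the second. The consumption per spike can then stay fixed while supply and input are reduced together. We now examine this case for general $\varepsilon$.

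Let $H$ be $\mathbb Z^d$ or the $\Delta$-regular tree. Assume that the substrates converge locally to $H$: for each $k$, the fraction of vertices whose ball of radius $k$ is isomorphic to that of $H$ tends to 1. For the frozen network on $H$ without input, define three quantities:

- $\chi(R)$ is the mean avalanche size.
- $\phi(R)$ is the mean number of distinct neurons in an avalanche.
- $\nu(R)$ is the supremum over time of the mean number of active neurons, when one neuron is held active and the others start quiescent.

Set

$$R_\chi=\sup\{R:\chi(R)<\infty\},\qquad R_c=\sup\{R:\phi(R)<\infty\text{ and }\nu(R)<\infty\}.$$

We call $R_c$ the critical level. Below it, a neuron influences finitely many others on average, and every avalanche ends. We have $\phi\le\chi$, and Lemma 1 below gives $\nu\le\chi$, so $R_\chi\le R_c$.

**Theorem 2.** *Let the substrates converge locally to $H$. Then $R_\chi>0$, and the following hold.*

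*(i) Let $\varepsilon\in(0,1)$ be such that $R_\chi<\infty$, and let $\delta>0$. There are $\theta_0,\gamma_0>0$ with this property. If $\rho=\theta\mu$ with $\theta\ge\theta_0$, if $\gamma\le\gamma_0$, and if $\mu$ is sufficiently small given $\theta$, then in the steady state all resource levels are within $\delta$ of $R_\chi$ with probability tending to 1.*

*(ii) $R_\chi$ is finite for small $\varepsilon$, and $R_c/R_\chi\to\infty$ as $\varepsilon\to0$.*

Our last result concerns the tail index of the frozen network on $H$,

$$\alpha(R)=\sup\{\beta\ge0:\mathbb EL^\beta<\infty\}=\liminf_{\ell\to\infty}\frac{-\ln F_R(\ell)}{\ln\ell}.$$

**Theorem 3.** *Let $H$ be the $\Delta$-regular tree and let $(\Delta-1)p^2<1$. Let $\varepsilon\in(0,1)$ be such that $R_\chi<\infty$. Then either $R_\chi=R_c$, or*

$$\alpha(R_\chi)=\lim_{R\to R_\chi}\alpha(R)=1.$$

*In the second case, for every $\delta>0$, the constants in Theorem 2(i) can be chosen so that in the steady state $F(\ell)\le C\ell^{-1+\delta}$ for some $C$ and all $\ell$, and $F(\ell)\ge\ell^{-1-\delta}$ for infinitely many $\ell$.*

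These networks are bounded-degree versions of the directed random networks of Ref. [9]. The hypothesis on $p$ makes clusters of reciprocal connections small, but it allows a phase transition. Indeed, if $(\Delta-1)p(1-\varepsilon)>1$ and $R$ is large, the neurons that fire at distance $j$ at step $j$ form a supercritical branching process. By Theorem 2(ii), the second case of Theorem 3 occurs whenever $\varepsilon$ is small.

## IV. Reduction to a Frozen Network

For a given noise, Eq. (2) is increasing in the state and in the weights. We use this monotonicity throughout. We also need a union bound over avalanches.

**Lemma 1.** *Consider a frozen network with fixed weights and input $\mu\ge0$, in which a prescribed set of spikes, including all those at time 0, is forced. It can be coupled to a family of avalanches whose union contains all its spikes. One avalanche starts at each forced spike, and one starts with probability $\mu$ at each neuron and positive time. Each, once started, has the law of an avalanche of the frozen network.*

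*Proof.* To update neuron $n$, take one arc of length $\sigma(R\sum_{m\in\xi}w_{nm})$ for the current set $\xi$ of each avalanche, and a last arc of length $\mu$. Lay the arcs end to end around the circle $\mathbb R/\mathbb Z$, starting at 0. Put $n$ in an avalanche if its noise variable falls in the corresponding arc. Start a new avalanche at $n$ if it falls in the last arc.

Each avalanche then has the correct transition probabilities. Since $\sigma$ is increasing and subadditive, the arcs cover the interval on which $n$ fires according to Eq. (2). ∎

In particular, for $k=\lceil1/\mu\rceil$ and any initial state,

$$\sum_{j<k}P_w(s_y^j=1)\le2\sum_x\sum_{j<k}P_w(y\in\xi_x^j).\tag{9}$$

The initial spikes contribute at most the double sum, and the input contributes at most $\mu(k-1)\le1$ times as much.

Let $\bar A^1_j(R)$ and $\bar A_j^0(R)$ be the means of $A^j$ in the frozen network with input $\mu$, started with all neurons active and all quiescent, respectively. The next lemma turns estimates on these means into bounds on the regulated network.

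**Lemma 2.** *Let $0<r<r'$, $\Lambda>0$ and integers $k_0,k_1\ge1$ be independent of $N$. Suppose that $\gamma\le r'$ and that, for all large $N$,*

$$\sum_{j<k_1}\bar A_j^1(r)\le\Lambda\le\frac{k_1\rho}{2},\qquad\bar A^0_{k_0}(r')\ge2\rho.\tag{10}$$

*Then in the steady state, with probability tending to 1, all resource levels lie in*

$$\big[\,r-7\gamma-C_2\Lambda,\;\;r'+6\gamma+C_2\rho(k_0+1)\,\big].\tag{11}$$

*Proof.* Eqs. (3) and (4) have the form $R^{t+1}=\mathsf DR^t+f^t$, where all entries of $f^t$ lie in $[-C_2,\max_iC_1^i]$. The spread of a vector (its maximum minus its minimum) is not increased by $\mathsf D$, and is at least halved by $\mathsf D^{t_{\rm mix}}$. Summing a geometric series shows that the spread of $R^t$ is at most $3\gamma$ from some time $t_0$ on. This time does not depend on the noise.

Let $\bar R^t$ be the mean level over all compartments, and let $h=NC_2/(N+M)\le C_2$. Then

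$$-C_2\le h(\rho-A^t)\le\bar R^{t+1}-\bar R^t\le h\rho.$$

The middle inequality is an equality when all levels are at least $C_2$, and hence when they are at least $r'$.

Extend the noise to all integer times, and use it to run two families of frozen networks. Let $A^1_{v,j}$ be the activity at time $v$ of the network at level $r$, started fully active at time $v-j$. Let $A_v^0$ be that of the network at level $r'$, started quiescent at time $v-k_0$. Put

$$Z_v=\big|A_v^0-\bar A^0_{k_0}(r')\big|+\sum_{j\le k_1}\big|A^1_{v,j}-\bar A^1_j(r)\big|.$$

Each of these activities is an average of $N$ bounded variables, each determined by the weights and noise in a ball of bounded radius. Hence $\mathbb EZ_v=O(N^{-1/2})$. The sequence $Z_v$ is stationary. By the maximal ergodic inequality, for each $t$, with probability $1-O(N^{-1/2})$,

$$\sum_{v=t-k}^{t-1}Z_v\le\frac{k\rho}{4}\quad\text{for all }k\ge1.$$

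We work on this event.

Suppose that $\bar R^t>r'+3\gamma$. Let $u\ge t_0$ be the earliest time such that this inequality holds throughout $[u,t]$. On that interval all levels exceed $r'$. Thus $A^v\ge A_v^0\ge2\rho-Z_v$ for $u+k_0\le v\le t$, and

$$\bar R^t\le\bar R^u+h\rho k_0-\tfrac34h\rho\max(0,t-u-k_0).$$

For large $t$ this excludes $u=t_0$, because $\bar R^t\ge0$. So $\bar R^u\le r'+3\gamma+C_2\rho$, and $\bar R^t\le r'+3\gamma+C_2\rho(k_0+1)$.

Suppose instead that $\bar R^t<r-3\gamma$, and define $u$ in the same way. On $[u,t]$ all levels are below $r$, so $A^v\le A^1_{v,j}$ with $j=\min(v-u,k_1)$. By monotonicity $\bar A_j^1$ is nonincreasing in $j$, so $\bar A^1_{k_1}(r)\le\Lambda/k_1\le\rho/2$. Therefore

$$\bar R^t\ge\bar R^u-C_2\Lambda+\tfrac14h\rho(t-u).$$

For large $t$ this again excludes $u=t_0$. So $\bar R^u\ge r-3\gamma-C_2\ge r-4\gamma$, and $\bar R^t\ge r-4\gamma-C_2\Lambda$.

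Allowing for the spread $3\gamma$ gives Eq. (11). ∎

Suppose the levels are confined to a fixed interval $[R_-,R_+]$ in this sense. The event $L\ge\ell$ is decided within $\ell$ steps. The conditioning that starts an avalanche has probability $\mu$, which does not depend on $N$, and it is independent of the later noise. Monotonicity therefore gives, for each fixed $\ell$,

$$F_{R_-}(\ell)-o(1)\le F(\ell)\le F_{R_+}(\ell)+o(1)\tag{12}$$

in the steady state. The same holds for durations.

## V. Avalanches in the Frozen Network

*Upper bound*: We first consider a simpler rule on a finite directed graph with vertex set $V$, loops allowed. At each step, each edge $e$ is open independently with probability $J_e<1$. A vertex is active at the next step if it is the head of an open edge whose tail is active.

Put $z_e=J_e/(1-J_e)$. Call a set $\Gamma$ of edges *rooted at* $B\subseteq V$ if the tail of every edge of $\Gamma$ can be reached from $B$ within $\Gamma$. Define

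$$Q(B)=\sum_{\Gamma\text{ rooted at }B}\;\prod_{e\in\Gamma}z_e.$$

Let $Q_{xy}$ be the part of the sum $Q(\{x\})$ in which $y$ can be reached from $x$ within $\Gamma$.

**Lemma 3.** *Under this rule, starting from $x$ alone, the mean number of times that $y$ is active is at most $Q_{xy}$.*

For the contact process on trees, Bhamidi, Nam, Nguyen and Sly [20] bound lifetimes through the probability that a network with a permanent source is silent. We use the same quantity. To handle cycles we need the following result of van den Berg, Häggström and Kahn [21, Theorem 3.2].

*In independent bond percolation on a countable, locally finite directed graph, let $\mathcal C$ be the set of vertices reached by open paths from a given vertex. Conditionally on $\mathcal C$ avoiding a given set of other vertices, any two bounded increasing functions of $\mathcal C$ are nonnegatively correlated.*

*Proof of Lemma 3.* Consider the backward chain, in which $Y_{j+1}$ is the set of tails of open edges with head in $Y_j$. It reaches the empty set almost surely. Let $f(S,B)>0$ be the probability that the chain started from $Y_0=S$ avoids $B$ at all steps $j\ge1$. We claim that

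$$\frac{f(S,B\cup\{v\})}{f(S,B)}\ge\omega:=\frac{f(V,B\cup\{v\})}{f(V,B)}\qquad\text{for all }S\subseteq V,\ v\in V.\tag{13}$$

View the chain as directed percolation on $V\times\{0,1,\dots\}$. Let $\mathcal C$ be the cluster of an extra vertex joined to $S\times\{0\}$ by edges that are always open. Condition on $\mathcal C$ avoiding $\mathcal B=B\times\{1,2,\dots\}$.

An open path to $\mathcal B$ cannot then meet $\mathcal C$. Given $\mathcal C$, the edges with tail outside $\mathcal C$ keep their original law. So the conditional probability that no open path joins $V\times\{0\}$ to $\mathcal B$ is an increasing function of $\mathcal C$. By the quoted result, conditioning on this further event can only raise the probability that $\mathcal C$ contains some $(v,j)$ with $j\ge1$. The chain started from $V$ contains the chain started from $S$, and Eq. (13) follows by taking complements.

Now start the chain from $V$, and let $\mathcal N$ count the steps $j\ge1$ with $v\in Y_j$. Apply Eq. (13) and the strong Markov property at successive visits to $v$. This gives

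$$P(\mathcal N\ge k\mid\text{the chain avoids }B)\le(1-\omega)^k.\tag{14}$$

Next we show that $1/f(V,B)\le Q(B)$, by induction on the number of edges. If no edge has its tail in $B$, both sides equal 1. Otherwise take such an edge $e$, with head $v$, and use primes for the graph without $e$.

The chain avoids $B$ exactly when the primed chain does and $e$ is closed after each of the $\mathcal N'+1$ steps $j\ge0$ at which the primed chain contains $v$. By Eq. (14),

$$f(V,B)\ge f'(V,B)\sum_{k\ge0}\omega'(1-\omega')^k(1-J_e)^{k+1}=\frac{f'(V,B)}{1+z_e/\omega'}.$$

Consequently

$$\frac1{f(V,B)}\le\frac1{f'(V,B)}+\frac{z_e}{f'(V,B\cup\{v\})}\le Q'(B)+z_eQ'(B\cup\{v\})=Q(B).$$

The activity started from $x$ is alive at step $j$ with probability $P(x\in Y_j)$, where $Y_0=V$. Eq. (14) with $B=\emptyset$ and $v=x$ thus shows that its mean duration is at most $1/f(V,\{x\})\le Q(\{x\})$.

Finally, add a new vertex $y_1$, an edge from $y$ to $y_1$ with parameters $J_1,z_1$, and a loop at $y_1$ with parameters $J_2,z_2$. Once activated, $y_1$ stays active for a mean time of at least $1+z_2$. The duration bound for the enlarged graph gives

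$$(1+z_2)\,P(y_1\text{ is activated})\le Q(\{x\})+z_1(1+z_2)Q_{xy}.$$

Let $z_2\to\infty$. If $y$ is active $n_y$ times, we obtain $1-E(1-J_1)^{n_y}\le z_1Q_{xy}$. Dividing by $J_1$ and letting $J_1\to0$ proves the lemma. ∎

We return to Eq. (2). Let $w$ be the weight of a present synapse and let $\Psi(R)=\mathbb P(Rw\ge1)$. For $b>0$, define $r_b$ by $\Psi(r_b)=\varepsilon^b$. Since $\ln\Psi(R)\sim-(\ln R)^2/(2\varsigma^2)$ as $R\to0$, we have, as $\varepsilon\to0$,

$$r_b\to0,\qquad r_b=\varepsilon^{o(1)},\qquad\Psi(\Omega r_b)=\varepsilon^{b+o(1)}\ \text{ for each fixed }\Omega>0.\tag{15}$$

Write $\chi_{xy}=\sum_jP_w(y\in\xi_x^j)$ for the frozen network at level $R$. The mean of $\chi_{xy}$ over weights can diverge, so we estimate a fractional moment, as is done in localization theory [22].

**Lemma 4.** *Fix $0<\beta\le1$, $b>\beta$ and $\Omega>0$. If $\varepsilon$ is sufficiently small and $R\le\Omega r_b$, then on every graph of degree at most $\Delta$, for every $x$,*

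$$\sum_y2^{|x-y|}\,\mathbb E\chi_{xy}^\beta\le2.\tag{16}$$

*For arbitrary $\varepsilon$, the same bound holds for all sufficiently small $R$.*

*Proof.* By exhaustion it suffices to treat finite graphs. Set $J_{nm}=\sigma(KRw_{nm})$. A neuron has at most $K$ inputs, so for every nonempty set $S$,

$$\sigma\Big(R\sum_{m\in S}w_{nm}\Big)\le\max_{m\in S}J_{nm}\le1-\prod_{m\in S}(1-J_{nm}).$$

The avalanche is therefore dominated by the process of Lemma 3, and $\chi_{xy}\le Q_{xy}$.

The variables $z_e$ are independent. We have $z_e\le2KRw_e$ when $KRw_e\le1/2$, and $z_e\le1/\varepsilon$ always. Hence

$$\mathbb Ez_e^\beta\le\zeta:=(2KR)^\beta\,\mathbb Ew^\beta+\varepsilon^{-\beta}\Psi(2KR).$$

In both regimes of the lemma $\zeta$ is arbitrarily small; in the first this follows from Eq. (15).

A set of $n\ge1$ edges rooted at $x$ reaches at most $n+1$ vertices, all within distance $n$. Exploring it from $x$ encodes it by $K(n+1)$ binary choices, so there are at most $4^{Kn}$ such sets. Since $u\mapsto u^\beta$ is subadditive, the left side of Eq. (16) is at most $\sum_{n\ge0}(n+1)(2\cdot4^K\zeta)^n\le2$. ∎

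*Lower bound*: We construct rare regions explicitly, and estimate their lifetimes by a contour argument of the kind used for oriented percolation [23].

**Lemma 5.** *Fix $0<b<b'$. Let $\varepsilon$ be sufficiently small and let $R\ge r_b/2$. For each integer $\ell\ge1$ and all large $N$, an avalanche of the frozen network lasts more than $\ell$ steps with probability at least $(\varepsilon/\ell)^{b'}$. If $\ell\le1/\mu$, then also*

$$\bar A^0_\ell(R)\ge\tfrac12\mu\ell\,(\varepsilon/\ell)^{b'}.\tag{17}$$

*Proof.* By monotonicity we may take $R=r_b/2$. Choose $\kappa>0$ with $b<(1-2\kappa)b'$. Let $m$ be the least positive integer with $\varepsilon^{-(1-2\kappa)m}\ge\ell$.

Call a path of $m$ neurons a *trap* if each neuron has a self-connection with $Rw\ge1$, and consecutive neurons are joined in both directions by synapses with $w\ge1$. A given path is a trap with probability at least $(p^3\Psi(R)/4)^m$. Isolate a trap, start it fully active, and switch off the input. We show that it is still active at time $\ell$ with probability at least $1/2$.

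Let $\tau=\lceil\varepsilon^{-\kappa}\rceil$. Draw a unit cell $(i,k)$ for the $i$th neuron and the period from $k\tau$ to $(k+1)\tau$, with time running upward.

- The cell is *wet* if the neuron is active at time $k\tau$, and *dry* otherwise.
- The cell is *good* if the neuron's noise variables at times $k\tau+1,\dots,(k+1)\tau$ are all below $1-\varepsilon$ and at least one is below $R$. Otherwise it is *bad*.

Cells are bad independently. By Eq. (15), each is bad with probability at most $\tau\varepsilon+(1-R)^\tau\le3\varepsilon^{1-\kappa}$. If $(i,k)$ is wet and good, then $(i,k+1)$ is wet. If in addition a neighboring cell $(i\pm1,k)$ is good, then $(i\pm1,k+1)$ is wet.

Row 0 is wet. Suppose that row $\ell$ is entirely dry. Orient each segment between a wet and a dry cell so that the wet cell lies on its right. In-degree equals out-degree at every interior corner, and the net flow out of the left side of the strip is 1. So a self-avoiding path of these segments crosses the strip from left to right.

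Let $n$ be the number of bad cells that have a side on this path. The cell below each rightward step is bad. Thus $n\ge m$, there are at most $2n$ horizontal steps, and there are at most $2n$ vertical runs. By the second rule above, each vertical step other than the highest of its run borders a bad cell. There are at most $2n$ such steps, so the path has length at most $6n$.

There are at most $\ell\,3^j$ paths of length $j$, and for each at most $4^j$ choices of the bad cells along it. The probability that row $\ell$ is dry is therefore at most

$$\ell\sum_{n\ge m}\sum_{j\le6n}12^j(3\varepsilon^{1-\kappa})^n\le\ell\,(C\varepsilon^{1-\kappa})^m\le(C\varepsilon^\kappa)^m\le\tfrac12,$$

where $C$ is an absolute constant.

By Lemma 1, the trap contains a neuron $x$, determined by the weights, whose avalanche within the trap is alive at step $\ell$ with probability at least $1/(2m)\ge2^{-m}$.

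For large $N$, every vertex of the substrate is the start of a path of $m$ neurons. Fix one such path for each vertex. No neuron lies on more than $K^m$ of them. An avalanche from a uniformly chosen neuron thus lasts more than $\ell$ steps with probability at least

$$\Big(\frac{p^3\Psi(R)}{8K}\Big)^m\ge\varepsilon^{(1-2\kappa)b'm}\ge(\varepsilon/\ell)^{b'}.$$

Finally, restore the input. It excites $x$ by time $\ell$ with probability $1-(1-\mu)^\ell\ge\mu\ell/2$. The avalanche from the first such excitation keeps the trap active at time $\ell$ with probability at least $2^{-m}$. Every neuron of a trap has an outgoing synapse, so the same count gives Eq. (17). ∎

## VI. Selection of the Exponent

*Proof of Theorem 1.* Take

$$r=r_{a+\delta/2},\qquad r'=r_{a-\delta/2},\qquad R_-=\frac r2,\qquad R_+=2r',\qquad\gamma_0=\frac{r}{2(7+8K)}.$$

We verify Eq. (10). Let $k_1=\lceil1/\mu\rceil\le2/\mu$. At level $r$, Eq. (9) gives

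$$\sum_{j<k_1}P_w(s_y^j=1)\le\min\Big\{k_1,\,2\sum_x\chi_{xy}\Big\}\le2k_1^{1-a}\sum_x\chi_{xy}^a.$$

Each neuron has at most $K$ outgoing synapses. Averaging over $y$ and using Lemma 4 with $\beta=a$, we get

$$\sum_{j<k_1}\bar A_j^1(r)\le\Lambda:=4Kk_1^{1-a}.$$

Since $\theta\ge8K$, we have $\Lambda\le k_1\rho/2$. By Eq. (7), $C_2\Lambda\le8K\gamma_0$. The left end of the interval (11) is thus at least $R_-$.

Now apply Lemma 5 at level $r'$, with $b=a-\delta/2$ and $b'=a-\delta/4$, and set

$$k_0=\Big\lceil\big(4\theta\varepsilon^{-b'}\mu^{a-1}\big)^{1/(1-b')}\Big\rceil.$$

Because $(1-a)/(1-b')<1$, we have $\mu k_0\to0$ as $\mu\to0$. So Eq. (17) applies and gives $\bar A^0_{k_0}(r')\ge2\rho$. Moreover, $C_2\rho(k_0+1)\le\gamma_0\theta\mu(k_0+1)\to0$. For small $\mu$ the right end of the interval (11) is at most $R_+$. Lemma 2 now proves (i).

For (ii) we use Eq. (12). Lemma 5 at level $R_-$, with $b=a+\delta/2$ and $b'=a+\delta$, gives the lower bound for durations, and hence for sizes. For the upper bound, take $\beta=a-\delta$ and $b=a-\delta/2$ in Lemma 4. Markov's inequality at fixed weights gives

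$$F_{R_+}(\ell)\le\mathbb E\min\Big\{1,\frac1\ell\sum_y\chi_{xy}\Big\}\le\ell^{-\beta}\,\mathbb E\sum_y\chi_{xy}^\beta\le2\ell^{-\beta}.$$

This also bounds the tail of the duration.

An avalanche from $x$ reaches $y$ with probability at most $\mathbb E\min(1,\chi_{xy})\le\mathbb E\chi_{xy}^\beta$. Summing over $|x-y|\ge k$ and using Eq. (16) proves (iii). ∎

*Proof of Theorem 2.* The last statement of Lemma 4, with $\beta=1$, gives $R_\chi>0$.

For (i), we may assume $\delta<R_\chi$. Let $r=R_\chi-\delta/2$, $r'=R_\chi+\delta/2$ and $k_1=\lceil1/\mu\rceil$. Eq. (9) and local convergence give, for large $N$,

$$\sum_{j<k_1}\bar A^1_j(r)\le\Lambda:=3K\chi(r).$$

Set $\theta_0=2\Lambda$ and $\gamma_0=\delta/(4(7+\Lambda))$. The first condition in Eq. (10) then holds.

Since $\chi(r')=\infty$, there is a $k_0$, independent of $\mu$, such that $\sum_{j=1}^{k_0}\mathbb E|\xi_x^j|>3\theta$ on $H$ at level $r'$. The same inequality holds on the substrates for large $N$.

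A neuron $y$ is active at time $k_0$ if the input excites some $x$ at a time $k_0-j\ge1$ and the resulting avalanche contains $y$ at step $j$. The number of such events is bounded independently of $N$ and $\mu$. Any two of them occur together with probability at most $\mu^2$. Also, at least $|\xi_x^{j+1}|$ synapses have their presynaptic neuron in $\xi_x^j$. Bonferroni's inequality therefore gives

$$\bar A^0_{k_0}(r')\ge\mu\sum_{j=1}^{k_0}\mathbb E|\xi_x^j|-O(\mu^2)\ge2\rho$$

for small $\mu$. Since $C_2\rho(k_0+1)\to0$ as $\mu\to0$, Lemma 2 proves (i).

For (ii), apply Lemma 5 with $b=2/3$ and $b'=3/4$, and pass to the local limit. This shows that $\chi(r_{2/3})=\infty$, so $R_\chi\le r_{2/3}$. Both $\phi$ and $\nu$ are at most $\sum_y\mathbb E\min(1,\chi_{xy})$. For $\nu$, this follows from Lemma 1 with a forced spike at $x$ at every time. Lemma 4 with $\beta=1/2$ then gives $R_c\ge\Omega r_{2/3}$, for any fixed $\Omega$ and small $\varepsilon$. ∎

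*Proof of Theorem 3.* Assume $R_\chi<R_c$. Call an edge of $H$ *reciprocal* if it carries synapses in both directions. Call the connected components formed by reciprocal edges *assemblies*, counting an isolated neuron as one.

Let $G$ be the assembly of a root $o$. Since $(\Delta-1)p^2<1$, its size has an exponential tail. Let $T$ be the duration of activity in $G$, when it is isolated and started fully active without input. Let $\alpha_0(R)$ be the tail index of $T$. We first compare $\alpha$ with $\alpha_0$, and then show that $\alpha_0$ is continuous at $R_\chi$.

*Step 1: $\alpha\le\alpha_0$.* Let $L_x$ be the size of the avalanche from $x$. By Lemma 1, $P_w(T>\ell)\le\sum_{x\in G}P_w(L_x>\ell)$. Hence

$$\mathbb E\frac{T^\beta}{|G|}\le\sum_x\mathbb E\Big[\frac{\mathbf 1\{x\in G\}}{|G|}L_x^\beta\Big]=\mathbb EL_o^\beta.$$

The equality uses, for each $x$, an automorphism of $H$ that exchanges $x$ and $o$. All moments of $|G|$ are finite, so Hölder's inequality gives $\alpha\le\alpha_0$.

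*Step 2: for $R<R_c$ and $0<\beta\le1$,*

$$\mathbb EL_o^\beta\le\phi\,\Big(\frac{\nu}{1-p^2}\Big)^{\beta}\,\mathbb E(|G|T)^\beta.\tag{18}$$

Let $H_x$ be the subtree consisting of $x$ and its descendants. Call $x$ an *entry* if it fires in the avalanche from $o$, and either $x=o$ or the edge to its parent is not reciprocal. The mean number of entries is at most $\phi$. For an entry $x$, no synapse leaves $H_x$, and the assembly $G_x$ of $x$ lies in $H_x$.

Put $t_o=-1$. For another entry $x$, let $t_x$ be the last time at which the avalanche is active in an assembly that meets the path from $o$ to the parent of $x$. These assemblies form a finite set that receives no spikes from outside. Since $\varepsilon>0$, the time $t_x$ is finite.

Restart $G_x$, isolated and fully active, at time $t_x+1$, using the same noise. Let $T_x$ be the duration of its activity. The parent of $x$ is silent after $t_x$, so the avalanche has no spike in $G_x$ after $t_x+T_x$.

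The event that $x$ is an entry, and the time $t_x$, are determined by the variables outside $H_x$, the edge to the parent, and the noise at $x$ up to time $t_x+1$. Given these, the synapses in $H_x$ and the later noise there have their original law. So, given that $x$ is an entry, $|G_x|T_x$ is stochastically at most $|G|T$.

Consider a spike of a neuron $y$ at time $t$, and let $x_0=o,\dots,x_k$ be the entries on the path to $y$. We have $t_{x_{i+1}}\le t_{x_i}+T_{x_i}$ for each $i<k$, and $t\le t_{x_k}+T_{x_k}$. Hence $t$ lies in the interval $I_x=(t_x,t_x+T_x]$ for one of these entries $x$. If $S_x$ counts the spikes in $H_x$ during $I_x$, it follows that

$$L_o\le\sum_{x\text{ entry}}S_x.$$

Now condition on all variables except those of the branches of $H_x$ that hang from $G_x$. This fixes $I_x$. Each branch keeps its original law, except that its attaching edge is conditioned not to be reciprocal, an event of probability $1-p^2$. Its activity is at most what it would be if the neuron it hangs from were always active. By the definition of $\nu$, the conditional mean of $S_x$ is at most $\nu|G_x|T_x/(1-p^2)$. Subadditivity of $u^\beta$ and Jensen's inequality give Eq. (18).

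By Steps 1 and 2 and Hölder's inequality, for $R<R_c$,

$$\min(\alpha_0,1)\le\alpha\le\alpha_0,\qquad\text{and}\qquad\alpha_0>1\ \text{ implies }\ \chi<\infty.\tag{19}$$

Consequently $\alpha_0(R)\ge1\ge\alpha_0(R')$ whenever $R<R_\chi<R'<R_c$.

*Step 3: continuity.* We compensate a small change of level by a change of disorder, in the spirit of Ref. [24]. For $R$ and $R'$ as above, let

$$\pi=\inf_{0<u\le1}\frac{\mathbb P(Rw\ge u)}{\mathbb P(R'w\ge u)}.$$

For log-normal $w$, we have $\pi\to1$ as $R,R'\to R_\chi$. By the definition of $\pi$, the variable $\min(1,Rw)$ stochastically dominates $\min(1,R'w)$ multiplied by an independent Bernoulli variable of mean $\pi$.

The dynamics depends on a weight only through $\min(1,Rw)$, and an assembly of at most $k$ neurons has at most $3k$ synapses. Indicating the level by a subscript, we obtain

$$\mathbb P_R(T>\ell)\ge\pi^{3k}\big[\mathbb P_{R'}(T>\ell)-\mathbb P(|G|>k)\big].$$

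Take $k=\lceil C\ln\ell\rceil$, with $C=C(\Delta,p)$ so large that $\mathbb P(|G|>k)=O(\ell^{-3})$. Let $\ell\to\infty$ along a sequence that realizes $\alpha_0(R')\le1$. This gives

$$1\le\alpha_0(R)\le\alpha_0(R')+3C\ln(1/\pi)\le1+3C\ln(1/\pi).$$

Thus $\alpha_0$ tends to 1 from both sides of $R_\chi$, and by monotonicity $\alpha_0(R_\chi)=1$. By Eq. (19), the same holds for $\alpha$.

Finally, choose $R_-<R_\chi<R_+$ with $\alpha(R_-)<1+\delta$ and $\alpha(R_+)>1-\delta$. Theorem 2(i) confines the resource to $[R_-,R_+]$, and Eq. (12) gives the stated bounds on $F$. ∎

## VII. Discussion

We have shown that, in the disordered networks considered here, resource transport can produce power-law avalanches without producing criticality. For reliable neurons, the budget sets the exponent according to Eq. (1), up to an error that vanishes with $\varepsilon$. For a supply proportional to the input, on lattices and regular tree-like networks, the feedback finds the level at which the mean avalanche size diverges. Disorder can place this level far below the critical one.

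Transport enters through the bound on the spread of resource levels in Lemma 2. However long a rare region fires, the rest of the network keeps it supplied. This is why Eq. (8) has no cutoff, although every transmitted spike consumes resource. The resulting state can be distinguished from a critical branching process: its avalanches are exponentially localized, and their sizes and durations obey the same bounds.

The results have definite limits.

- They do not contradict the simulations of Ref. [9], which used bounded weights, a mean degree of 50 and avalanches defined by a threshold.
- Theorems 1 and 2(ii) use self-connections and require a small $\varepsilon$, which we have not estimated. The bounds (8) identify the exponent only over ranges of sizes much wider than $1/\varepsilon$.
- A slowly mixing glial network is covered only if the metabolic rates are correspondingly small.
- The exact tail index is proved only on trees with sparse reciprocal connections. Whether $\alpha(R_\chi)=1$ on $\mathbb Z^d$ whenever $R_\chi<R_c$ is not settled here.
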